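# Weighted Sums Are Complete for Multi-objective Linear Reinforcement Learning under State-wise Trade-off Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning (RL) with lexicographic rewards rest on an assumption that limits, state by state, how the $m$ objectives trade off. Xue et al. (2025a) asked whether it can be removed. We determine which assumptions of this kind can take its place. A state-wise assumption requires every gap vector $V_*-Q_*$ to lie in a known set $\Gamma\subseteq\mathbb R^m$ with $\Gamma\cap(-\Gamma)=\{0\}$. For fixed $m$ and every such $\Gamma$, we prove that if any algorithm makes the average regret of all objectives small within polynomially many episodes, then so does a single-objective algorithm run on one weighted sum of the rewards, with weights chosen before learning. For star-shaped $\Gamma$, this also holds with polynomial dependence on $m$.

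For star-shaped $\Gamma$, feature dimension $d=\Omega(m^2)$ and episode length $H=\Omega(m^2+m\log K)$, we further determine the minimax absolute regret of each objective over $K$ episodes, up to a factor $\widetilde O(m\sqrt{d^3H^4})$. One weighted sum attains it for all objectives at once. Finally, suppose the standard assumption with parameter $\lambda>0$ is imposed on the optimal Q-function. For $H\ge m\ge3$ and large $K$, some objective must then suffer regret $\Omega_\lambda((1+\lambda)^m\sqrt K)$. This holds even for $\lambda<1$, where the corresponding factor in bandits is bounded.

## 1. Introduction

Reinforcement learning with linear transitions and a single reward is well understood. Efficient algorithms achieve regret of order $\sqrt K$ over $K$ episodes, with polynomial dependence on the feature dimension $d$ and the episode length $H$ (Jin et al., 2020; He et al., 2023).

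Many tasks have several objectives, and some matter more than others. The simplest approach to multi-objective reinforcement learning (MORL) is to optimize a weighted sum of the rewards (Roijers et al., 2013). Lexicographic methods instead keep the objectives separate and filter actions in order of priority (Gábor et al., 1998; Skalse et al., 2022).

Xue et al. (2025a) began the regret analysis of lexicographic methods in linear MDPs. They assume that a gain in one objective is at most $\lambda$ times the largest loss in a more important one. For objective $i$ they state the bound $\widetilde O(\Lambda^i(\lambda)\sqrt{d^2H^4K})$, where $\Lambda^i(\lambda)=1+\lambda+\dots+\lambda^{i-1}$. They leave open whether the assumption is needed. This leads to two broader questions.

*Which trade-off assumptions make MORL learnable? When does learning require more than a weighted sum?*

In bandits, filtering appears to gain a great deal. Its bounds involve powers of $\lambda$, whereas those for weighted sums involve powers of $1+\lambda$ (Xue et al., 2026b). The assumption is not convex, and filtering exploits this, while a weighted sum sees only the convex hull. We show that a long episode takes this advantage away. Our contributions are as follows.

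- **Completeness.** For a fixed number of objectives, every state-wise assumption that is polynomially learnable by some algorithm is polynomially learnable by a fixed weighted sum (Theorem 1). No convexity or regularity is required. For star-shaped assumptions, the result is uniform in the number of objectives.
- **A criterion.** For star-shaped assumptions, the size of the required weights bounds the learning time from above, and also from below at polynomially larger horizons (Theorem 2).
- **Minimax rates.** For star-shaped assumptions, $d=\Omega(m^2)$ and $H=\Omega(m^2+m\log K)$, we determine the minimax absolute regret of every objective, up to a factor that does not depend on the assumption (Theorem 3).
- **A separation from bandits.** Under the standard assumption on the optimal Q-function, with $H\ge m\ge 3$ and large $K$, powers of $1+\lambda$ are unavoidable (Theorem 4).

*Table 1.* Regret bounds under trade-off assumptions. $\Gamma_\lambda$ is the standard assumption, and $\omega^i_\Gamma$ is defined in Section 4.

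| Work | Setting | Assumption | Regret |
|---|---|---|---|
| Xue et al. (2026a) | Bandit with $A$ arms | $\Gamma_\lambda$ | $\widetilde O(\Lambda^i(\lambda)\sqrt{AK})$ |
| Xue et al. (2025a) | Linear | $\Gamma_\lambda$ on surrogate Q-functions | $\widetilde O(\Lambda^i(\lambda)\sqrt{d^2H^4K})$, as stated |
| **Theorem 4** | Linear, $d\ge8$, $H\ge m\ge3$, large $K$ | $\Gamma_\lambda$ with $\lambda>0$ | $\Omega_\lambda((1+\lambda)^m\sqrt K)$ for some objective |
| **Theorem 3** | Linear, $d=\Omega(m^2)$, $H=\Omega(m^2+m\log K)$ | Any star-shaped $\Gamma$ | Absolute regret $K\omega^i_\Gamma(K^{-1/2})$, tight up to $\widetilde O(m\sqrt{d^3H^4})$ |

## 2. Related Work

### 2.1. Linear Reinforcement Learning

Jin et al. (2020) proved that LSVI-UCB has regret $\widetilde O(\sqrt{d^3H^4K})$ in linear MDPs. He et al. (2023) obtained $\widetilde O(d\sqrt{H^3K}+d^7H^8)$. We use LSVI-UCB as a black box, and any improvement in the single-objective bound carries over.

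### 2.2. Multi-objective Reinforcement Learning

Gábor et al. (1998) and Skalse et al. (2022) studied value-based methods for lexicographic objectives. Shakerinava et al. (2025) showed axiomatically that some preferences can be represented by lexicographic rewards but not by scalar ones. We ask instead what can be learned.

Lexicographic bandits were studied by Hüyük & Tekin (2021) and, under the assumption $\Gamma_\lambda$, by Xue et al. (2025b; 2026a; 2026b). Xue et al. (2025b) give a lower bound in $\lambda$ for Lipschitz bandits. Xue et al. (2026b) analyze a scalarized baseline whose bound involves powers of $1+\lambda$, and Theorem 4(a) is the analogous bound for MDPs. It is classical that a given lexicographic linear program has equivalent weights (Sherali & Soyster, 1983). Our weights must work for a whole class of unknown MDPs.

Our use of duality follows an idea from statistics: over a convex class, a linear procedure matches a two-point lower bound (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). Those results assume convexity. Our main new step is to show that the dynamics of an MDP supply it.

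## 3. Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\bar m=m+2$. Superscripts index objectives. The vectors $e_1,\dots,e_m$ are the standard basis, $\mathbf 1$ is the all-ones vector, and $0/0=0$. For a set $\Gamma$ and $T>0$, let $\Gamma/T=\{\gamma/T:\gamma\in\Gamma\}$.

**MORL.** A multi-objective MDP (MOMDP) has states $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, transitions $\mathbb P_h$ and deterministic rewards $r_h:\mathcal S\times\mathcal A\to[0,1]^m$. The value functions $V_{\pi,h}$ and $Q_{\pi,h}$ of a policy take values in $\mathbb R^m$.

**Definition 1 (Linear MOMDP).** An MOMDP is *linear* if $\mathbb P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$ and $r_h^i(x,a)=\langle\phi(x,a),\theta_h^i\rangle$ for a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. We require $\|\phi\|_2\le1$, $\|\theta^i_h\|_2\le\sqrt d$, and $\|\int f\,d\mu_h\|_2\le\sqrt d$ whenever $|f|\le1$.

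With one-hot features, a finite MOMDP is linear for every $d\ge|\mathcal S||\mathcal A|$.

**Definition 2 (State-wise Assumption).** A *region* is a set $\Gamma\subseteq\mathbb R^m$ with $\Gamma\cap(-\Gamma)=\{0\}$. It is *star-shaped* if $t\gamma\in\Gamma$ for all $\gamma\in\Gamma$ and $t\in[0,1]$. An MOMDP is *$\Gamma$-admissible* if some deterministic Markov policy $\pi_*$ satisfies
$$\Delta_h(x,a):=V_{\pi_*,h}(x)-Q_{\pi_*,h}(x,a)\in\Gamma\qquad\text{for all }h,x,a.$$

All such policies have the same values, by backward induction and $\Gamma\cap(-\Gamma)=\{0\}$. Star-shapedness says that if an action is allowed, then so is a lottery between it and the optimal action.

Let $\Gamma_{\rm lex}$ consist of $0$ and all vectors whose first nonzero coordinate is positive. Every MOMDP is $\Gamma_{\rm lex}$-admissible, and $\pi_*$ is lexicographically optimal whenever $\Gamma\subseteq\Gamma_{\rm lex}$. The standard trade-off assumption is the region
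$$\Gamma_\lambda=\Big\{\gamma:\ \gamma^1\ge0,\ \ \gamma^i\ge-\lambda\max_{j<i}\gamma^j\ \text{ for }2\le i\le m\Big\}\subseteq\Gamma_{\rm lex}.$$
Nonlinear trade-offs, minimum-gap conditions and non-lexicographic criteria give other regions.

**The Learning Process.** The agent knows $\Gamma$, $\phi$, $H$ and $K$. In episode $k$ it receives an arbitrary initial state $x_{k,1}$ and follows a policy $\pi_k$, which may be randomized and history-dependent. The performance difference identity (Kakade & Langford, 2002) gives
$$g_k:=V_{\pi_*,1}(x_{k,1})-V_{\pi_k,1}(x_{k,1})=\mathbb E_{\pi_k}\sum_{h=1}^H\Delta_h(x_h,a_h).\tag{1}$$
The *regret* and the *absolute regret* of objective $i$ are
$$R^i(K)=\sum_{k=1}^Kg_k^i,\qquad \bar R^i(K)=\sum_{k=1}^K|g_k^i|.$$
The first is the regret of Xue et al. (2025a). The second also charges the agent for exceeding $\pi_*$. Under a lexicographic order, that can happen only at the expense of a more important objective.

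**Definition 3 (Polynomial Learnability).** A family $\mathcal G$ of regions is *polynomially learnable* if there is $c\ge1$ with the following property. For every $\Gamma\in\mathcal G$ with $m$ objectives, all $d,H$, every $\eta\in(0,1]$ and every $K\ge(2mdH/\eta)^c$, some algorithm satisfies
$$\max_{i\in[m]}\mathbb E R^i(K)\le\eta K$$
on every $\Gamma$-admissible linear MOMDP of dimension $d$ and horizon $H$.

## 4. Algorithm

The algorithm is the classical weighted sum. Only the choice of weights depends on the assumption.

---
**Algorithm 1** Weighted-Sum Reinforcement Learning (WSRL)

**Input:** $w\in\mathbb R^m$

1. Define the scalar reward $\tilde r_h=\frac12+\frac{\langle w,r_h\rangle}{2\|w\|_1}$.
2. Run LSVI-UCB on $\tilde r$ for all $K$ episodes.

---

Let $\rho_k\ge0$ be the regret of episode $k$ for the reward $\tilde r$, measured against the best policy for $\tilde r$. Put $\operatorname{Reg}(K)=\sum_k\rho_k$.

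**Proposition 1.** *In an admissible linear MOMDP, WSRL satisfies*
$$\langle w,g_k\rangle\le2\|w\|_1\rho_k,\qquad \mathbb E\operatorname{Reg}(K)=O\big(\sqrt{d^3H^4K}\,\log(2dHK)\big).\tag{2}$$

**Weight Selection.** Let $C(\Gamma)$ be the convex hull of $\Gamma\cap[-1,1]^m$. To control regret, the weights must detect every mixture of gaps that loses at least $\varepsilon$ in some objective. The smallest such weights have size
$$W_\Gamma(\varepsilon)=\inf\Big\{\|w\|_1:\ \langle w,z\rangle\ge\varepsilon\ \text{ for all }z\in C(\Gamma)\text{ with }\max_iz^i\ge\varepsilon\Big\}.\tag{3}$$
The infimum is $\infty$ if no $w$ qualifies, and it is attained otherwise.

For absolute regret, the relevant quantity measures how large gaps can be while nearly cancelling:
$$\omega^i_\Gamma(t)=\sup\Big\{\mathbb E|X^i|:\ X\text{ finitely supported in }\Gamma\cap[-1,1]^m,\ \|\mathbb EX\|_\infty\le t\Big\}.\tag{4}$$
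The corresponding weights come from the dual of (4), given in Lemma 2.

## 5. Theoretical Guarantees

We state the completeness theorem first and its quantitative forms afterwards. All our lower bounds use finite MOMDPs with two actions, known rewards and a fixed initial state.

**Theorem 1.** *Let $\mathcal G$ be a family of regions. Suppose that the number of objectives is bounded on $\mathcal G$, or that every region in $\mathcal G$ is star-shaped. Then $\mathcal G$ is polynomially learnable if and only if it is polynomially learnable by WSRL, with weights that depend only on $\Gamma$, $H$ and $\eta$.*

**Remark 1.** Taking $\mathcal G=\{\Gamma\}$ covers every single state-wise assumption. The competing algorithm may filter actions, adapt its weights or use unlimited computation. None of this enlarges the class of polynomially learnable assumptions.

**Theorem 2.** *Let $\Gamma$ be a region and $\varepsilon\in(0,1]$.*

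*(a) If $W_{\Gamma/H}(\varepsilon)<\infty$, then WSRL with weights attaining it satisfies, on every $\Gamma$-admissible linear MOMDP and for all $i\in[m]$,*
$$R^i(K)\le H^2\varepsilon K+2W_{\Gamma/H}(\varepsilon)\operatorname{Reg}(K).$$
*If $\Gamma$ is star-shaped, then $W_{\Gamma/H}(\varepsilon)\le W_\Gamma(\varepsilon)$.*

*(b) Suppose that $\Gamma$ is star-shaped and*
$$d\ge16\bar m^2,\qquad H\ge321\bar m^3/\varepsilon^2+2\bar m\ln K,\qquad W_\Gamma(\varepsilon)>4\bar m^2\sqrt K.$$
*Then every algorithm has $\max_i\mathbb ER^i(K)\ge K$ on some $\Gamma$-admissible linear MOMDP.*

**Remark 2.** A usual objection to weighted sums is that priorities may require very large weights. Part (b) shows that large weights reflect a difficulty shared by all algorithms: at the stated horizon, each needs about $W_\Gamma(\varepsilon)^2/\bar m^4$ episodes.

As an elementary case, take $\Gamma_{\rm lex}$ with $m\ge3$. The vectors $e_2-e_3$ and $\delta e_1-e_2+e_3$, with $\delta\downarrow0$, give $W_{\Gamma_{\rm lex}}(1)=\infty$. So some assumption is necessary.

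For absolute regret, the two bounds match at the same horizon and with the same rate in $K$.

**Theorem 3.** *Let $\Gamma$ be a star-shaped region.*

*(a) There are weights, depending only on $\Gamma$ and $K$, for which WSRL satisfies, on every $\Gamma$-admissible linear MOMDP and for all $i\in[m]$,*
$$\bar R^i(K)\le m\,\omega^i_\Gamma(K^{-1/2})\Big(H^2K+2\sqrt K\operatorname{Reg}(K)\Big).$$

*(b) Let $d\ge16\bar m^2$, $H\ge108\bar m^2$ and $\tau=\max\{K^{-1/2},e^{-H/(8\bar m)}\}$. For every algorithm and every $i\in[m]$, some $\Gamma$-admissible linear MOMDP has*
$$\mathbb E\bar R^i(K)\ \ge\ |\mathbb ER^i(K)|\ \ge\ \frac{\sqrt K}{128}\cdot\frac{\omega^i_\Gamma(\tau)}{\tau}.$$

**Remark 3.** If also $H\ge4\bar m\ln K$, then $\tau=K^{-1/2}$. The minimax absolute regret of objective $i$ then lies between
$$\tfrac1{128}\,K\omega^i_\Gamma(K^{-1/2})\qquad\text{and}\qquad\widetilde O\big(m\sqrt{d^3H^4}\big)\cdot K\omega^i_\Gamma(K^{-1/2}).$$
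The ratio does not depend on $\Gamma$. The lower bound applies even to an algorithm designed for objective $i$ alone, while the upper bound holds for all objectives together.

**Corollary 1.** *Let the region $\Gamma\ne\{0\}$ be closed under positive scaling, and put*
$$W_0=\inf\{\|w\|_1:\langle w,\gamma\rangle\ge\|\gamma\|_\infty\text{ for all }\gamma\in\Gamma\}.$$
*If $W_0<\infty$, then WSRL achieves $\max_i\bar R^i(K)\le2W_0\operatorname{Reg}(K)$. If $d\ge16\bar m^2$ and $H\ge108\bar m^2$, then every algorithm has, on some $\Gamma$-admissible instance,*
$$\max_i|\mathbb ER^i(K)|\ge\frac{\sqrt K}{128m}\min\Big\{W_0,\ e^{H/(8\bar m)},\ \sqrt K\Big\}.$$

Thus a scale-invariant assumption either admits such weights, or any $\sqrt K$ bound on absolute regret has a constant exponential in $H$. We now turn to the standard assumption.

**Theorem 4.** *Let $\lambda>0$.*

*(a) For explicit nonnegative weights, WSRL satisfies $\bar R^i(K)\le2m(1+\lambda)^{i-1}\operatorname{Reg}(K)$ for all $i$ on every $\Gamma_\lambda$-admissible linear MOMDP.*

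*(b) Let $3\le i\le m$, $d\ge8$, $H\ge i$ and $K\ge(1+\lambda)^{2i}$. Every algorithm has, on some $\Gamma_\lambda$-admissible linear MOMDP,*
$$\mathbb ER^{i-1}(K)\ge\tfrac1{16}(1+\lambda)^{i-2}\sqrt K\qquad\text{or}\qquad\mathbb ER^{i}(K)\ge\tfrac\lambda{16}(1+\lambda)^{i-2}\sqrt K.$$

**Remark 4.** For $\lambda=1/2$, the bandit factor $\Lambda^i(\lambda)$ is below $2$, while part (b) grows as $1.5^i$. Hence no algorithm achieves $\widetilde O(\Lambda^i(\lambda)\sqrt{d^2H^4K})$ when the assumption is imposed on the optimal Q-function, which is the direct analogue of the bandit assumption. Xue et al. (2025a) impose it on a family of surrogate Q-functions, and part (b) does not address that form.

**Complexity Analysis.** Given the weights, WSRL costs one run of LSVI-UCB plus $O(m)$ operations per step. The weights solve convex programs in $\mathbb R^m$ that involve no data. The cost of solving them depends on how $\Gamma$ is described, and we make no general claim about it.

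## 6. Challenges and Key Techniques

### 6.1. Challenges

**Failure of Convexity.** When no small weights exist, duality produces two vectors in $C(\Gamma)$ that nearly cancel. If both lay in $\Gamma$, they would define a hard two-armed bandit. In general they lie only in the convex hull.

**Example 1.** The vectors $(1,-\frac12,-\frac12)$ and $(0,\frac12,-\frac14)$ belong to $\Gamma_{1/2}$. Their average $(\frac12,0,-\frac38)$ does not.

**Visibility of States.** One might realize a mixture by first moving to a random state. But the agent observes that state and treats it as a separate bandit, so no cancellation occurs. Hiding the randomness inside an action also fails, because the gap of that action is then the average, which leaves $\Gamma$.

### 6.2. Key Techniques

The first two lemmas are the duality statements.

**Lemma 1.** *Let $\Gamma$ be a region, $\varepsilon\in(0,1]$ and $0<t\le\varepsilon/(4\bar m^2)$. If $W_\Gamma(\varepsilon)>\varepsilon/t$, then there are $y_1,y_2\in C(\Gamma)$ with $\|y_1+y_2\|_\infty\le t$, each having a coordinate at least $\varepsilon^2/(4\bar m^2)$.*

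**Lemma 2.** *For every region $\Gamma$, $t>0$ and $i\in[m]$, there are $w_i\in\mathbb R^m$ and $\varepsilon_i\ge0$ such that $t\|w_i\|_1+\varepsilon_i\le\omega^i_\Gamma(t)$ and*
$$|\gamma^i|\le\langle w_i,\gamma\rangle+\varepsilon_i\qquad\text{for all }\gamma\in\Gamma\cap[-1,1]^m.$$

The third lemma resolves both challenges. The state holds two labels, one for each action. A label names the gap that its action incurs if that action is the wrong one. Taking an action uses up its label and draws a new one. Every gap is therefore a member of $\Gamma$.

The agent cannot discard a label without using it, so over many steps each action costs its *mean* label. The MDP thus simulates a bandit whose gaps lie in the convex hull. To end the episode without revealing the instance, we redraw the labels from a common distribution until they coincide, as in a coupling argument.

**Lemma 3.** *Let $\Gamma$ be a region and let $v_1,\dots,v_N\in\Gamma$ satisfy $\|v_j\|_\infty\le B\le1/8$. Let $\nu_1,\nu_2$ be distributions on $[N]$, and put*
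$$z_a=\sum_j\nu_a(j)v_j,\qquad\bar z=\frac{z_1+z_2}2,\qquad\bar\nu=\frac{\nu_1+\nu_2}2.$$
*Suppose that $\bar\nu(j)\ge p>0$ for all $j$, and that the integers $n\ge1$ and $L\ge0$ satisfy*
$$256K(n+1/p)\|\bar z\|_\infty^2\le1,\qquad256KB^2e^{-pL}\le1.\tag{5}$$
*Then there are $\Gamma$-admissible MOMDPs $\mathcal M_1,\mathcal M_2$ with $2N^2$ states, two actions, horizon $n+L+2$, and the same rewards and initial state, with the following property. For every algorithm there are $a\in\{1,2\}$ and $\alpha\in[\frac14,1]$ such that, on $\mathcal M_a$ and for all $i\in[m]$,*
$$\Big|\frac{\mathbb ER^i(K)}K-\alpha n z_a^i\Big|\le2\max_j|v_j^i|+\frac{|\bar z^i|}p.\tag{6}$$

The coupling is slow when $p$ is small. In a star-shaped region, we absorb the mixture probabilities into the vectors and obtain $p=1/(2\bar m)$. In an arbitrary region, we find a range of scales containing none of the probabilities and discard the labels below it. Only this last step needs a bounded number of objectives.

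## 7. Conclusion and Future Work

For a fixed number of objectives, a state-wise trade-off assumption makes linear MORL polynomially learnable exactly when a fixed weighted sum learns it. For star-shaped assumptions this holds uniformly in the number of objectives. For those assumptions, with large enough $d$ and $H$, weighted sums are also minimax optimal in absolute regret up to polynomial factors.

Several questions remain. For the signed regret $R^i$, our general result is an equivalence up to polynomials, and we do not claim that weighted sums attain the best exponent of $K$. The polynomial factor in Theorem 3 is not optimized. Our results also assume that $\Gamma$ is known, and they do not cover assumptions that relate different states to one another.

## A. Proof of Theorem 1

One direction is immediate. For the other, let $\mathcal G$ be polynomially learnable with exponent $c$. We show that $W_{\Gamma/H}(\varepsilon)$ is bounded by one polynomial in $m$, $H$ and $1/\varepsilon$, for all $\Gamma\in\mathcal G$, all $H$ and all $\varepsilon\in(0,1]$. Theorem 2(a) with $\varepsilon=\eta/(2H^2)$, together with (2), then proves the theorem.

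**Star-shaped regions.** Put
$$d=16\bar m^2,\qquad H'=\lceil A\bar m^3/\varepsilon^2\rceil,\qquad K=\lceil(4mdH')^c\rceil.$$
Since $\ln K=O(c\ln(A\bar m/\varepsilon))$, a large enough $A$, depending only on $c$, ensures $H'\ge321\bar m^3/\varepsilon^2+2\bar m\ln K$. By Definition 3 with $\eta=1/2$, some algorithm has regret at most $K/2$ at horizon $H'$. Theorem 2(b) therefore forces $W_\Gamma(\varepsilon)\le4\bar m^2\sqrt K$. This is polynomial in $m$ and $1/\varepsilon$, and it bounds $W_{\Gamma/H}(\varepsilon)$.

**Arbitrary regions.** Fix an integer $\kappa\ge2$ with $2\kappa^c\le2^{\kappa-4c}$. Define
$$\beta_0=\frac{\varepsilon^2}{1024\bar m^3H},\qquad\beta_{r+1}=\beta_r^\kappa,\qquad t=\beta_{2\bar m}.$$
We claim that $W_{\Gamma/H}(\varepsilon)\le\varepsilon/t$. This suffices, because $1/t=(1024\bar m^3H/\varepsilon^2)^{\kappa^{2\bar m}}$ and $m$ is bounded. Suppose the claim fails, and take $y_1,y_2$ from Lemma 1 applied to $\Gamma/H$.

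*Step 1: Removing rare labels.* By Carathéodory's theorem, each $y_a$ is a convex combination of $m+1$ points of $(\Gamma/H)\cap[-1,1]^m$. There are fewer than $2\bar m$ coefficients in total. So one of the disjoint intervals $(\beta_{r+1},\beta_r]$, $0\le r<2\bar m$, contains none of them. Write this interval as $(\beta^\kappa,\beta]$, and note that $t\le\beta^\kappa$.

For each $a$, delete the points whose coefficient is at most $\beta^\kappa$. Give each remaining point $\gamma$ its own label, with vector $\gamma/16$ and $\nu_a$-probability equal to half its coefficient. Put the remaining mass of $\nu_a$, which is at least $1/2$, on a new label with vector $0$.

This gives $N\le2\bar m$ labels with vectors in $\Gamma/(16H)$, and we may take $B=1/16$ and $p=\beta/4$. Moreover $\|32z_a-y_a\|_\infty\le\bar m\beta^\kappa$. Since $\varepsilon^2/(4\bar m^2)\ge256\bar m\beta$, it follows that
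$$\|\bar z\|_\infty\le\bar m\beta^\kappa/16,\qquad\max_iz_a^i\ge8\beta\quad(a=1,2).$$

*Step 2: Simulation.* Take $n=\lceil1/\beta\rceil$, $L=\lceil4\kappa/\beta^2\rceil$ and $K=\lfloor\beta^{-\kappa}\rfloor$. The first quantity in (5) is at most $6\bar m^2\beta^{\kappa-1}\le1$. The second is at most $Ke^{-\kappa/\beta}\le K\beta^\kappa\le1$. So Lemma 3 applies to the region $\Gamma/(16H)$.

The right side of (6) is at most $1/8+\bar m\beta^{\kappa-1}/4\le1$, while $\alpha n\max_iz^i_a\ge2$. Hence every algorithm has $\max_i\mathbb ER^i(K)\ge K$ on one of the two instances.

*Step 3: Stretching time.* Replace each step of both instances by $16H$ steps. After action $a$ is taken in state $x$, the process spends $16H-1$ steps in a new state $(x,a)$. There it receives $r_h(x,a)$ at each step, whatever the agent does. It then makes the original transition.

The gaps are multiplied by $16H$ at the original steps and vanish at the new ones. So the stretched instances are $\Gamma$-admissible. The new steps carry no information, so by (1) the lower bound of Step 2 remains valid.

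The stretched instances have dimension $d\le48\bar m^2$ and horizon $H'=16H(n+L+2)\le\kappa\beta^{-3}$. Since $4md\le1/\beta$ and $\beta\le1/2$,
$$(4mdH')^c\le\kappa^c\beta^{-4c}\le\beta^{-\kappa}/2\le K.$$
Definition 3 with $\eta=1/2$ now gives an algorithm with regret at most $K/2$ on both instances, a contradiction. $\square$

## B. Proof of Proposition 1

We have $\tilde r_h\in[0,1]$. Since $\langle\phi(x,a),\mu_h(\mathcal S)\rangle=1$, this reward is linear with parameter
$$\frac12\Big(\mu_h(\mathcal S)+\sum_i\frac{w^i}{\|w\|_1}\theta^i_h\Big),$$
whose norm is at most $\sqrt d$.

Theorem 3.1 of Jin et al. (2020) states that in such a linear MDP, with arbitrary initial states, LSVI-UCB has regret $O(\sqrt{d^3H^4K}\log(2dHK/\delta))$ with probability $1-\delta$. Taking $\delta=1/(2K)$ gives the bound in expectation.

Finally, the scalar value of $\pi_*$ minus that of $\pi_k$ equals $\langle w,g_k\rangle/(2\|w\|_1)$. This is at most $\rho_k$. $\square$

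## C. Proof of Theorem 2

**(a)** Each $\Delta_h/H$ lies in $(\Gamma/H)\cap[-1,1]^m$. The mean of a bounded random vector in a convex subset of $\mathbb R^m$ belongs to that subset. So (1) gives $z:=g_k/H^2\in C(\Gamma/H)$.

Let $\zeta=\max_iz^i$. If $\zeta>\varepsilon$, then $(\varepsilon/\zeta)z$ lies in $C(\Gamma/H)$ and has largest coordinate $\varepsilon$, so (3) yields $\langle w,z\rangle\ge\zeta$. In all cases, by (2),
$$\max_ig_k^i\le\max\{H^2\varepsilon,\langle w,g_k\rangle\}\le H^2\varepsilon+2\|w\|_1\rho_k.$$
Summing over $k$ gives the bound. If $\Gamma$ is star-shaped, then $\Gamma/H\subseteq\Gamma$, and hence $W_{\Gamma/H}\le W_\Gamma$.

**(b)** Apply Lemma 1 with $t=\varepsilon/(4\bar m^2\sqrt K)$. Write each $y_a$ as a convex combination $\sum_{j=1}^{\bar m}q_{a,j}\gamma_{a,j}$ of points in $\Gamma\cap[-1,1]^m$.

Use $N=2\bar m$ labels with vectors $q_{a,j}\gamma_{a,j}/16$. These lie in $\Gamma$ by star-shapedness. Let $\nu_a$ be uniform on the $\bar m$ labels of $y_a$. Then
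$$B=\frac1{16},\qquad p=\frac1{2\bar m},\qquad z_a=\frac{y_a}{16\bar m},\qquad\|\bar z\|_\infty\le\frac t{32\bar m}.$$

Take $n=\lceil320\bar m^3/\varepsilon^2\rceil$ and $L=H-n-2$, so that $L\ge2\bar m\ln K$. The first quantity in (5) is at most
$$\frac{(n+2\bar m)\varepsilon^2}{64\bar m^6}\le\frac{321}{64\bar m^3}\le1,$$
and the second is $Ke^{-L/(2\bar m)}\le1$.

Lemma 3 gives instances of dimension $4N^2=16\bar m^2$. The right side of (6) is at most $1/8+t/16\le1/4$. On the other hand, $\alpha n\max_iz^i_a\ge n\varepsilon^2/(256\bar m^3)\ge5/4$. Thus $\max_i\mathbb ER^i(K)\ge K$. $\square$

## D. Proof of Theorem 3 and Corollary 1

**(a)** Put $t=K^{-1/2}$ and $\omega^i=\omega^i_\Gamma(t)$, and take $w_i,\varepsilon_i$ from Lemma 2. By star-shapedness, $\Delta_h/H\in\Gamma\cap[-1,1]^m$. Hence $|\Delta^i_h|\le\langle w_i,\Delta_h\rangle+H\varepsilon_i$, and (1) gives
$$|g_k^i|\le\langle w_i,g_k\rangle+H^2\varepsilon_i.$$

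If $\omega^i=0$, then $w_i=0$ and $\varepsilon_i=0$, so $g^i_k=0$. Let $I$ be the set of the other indices, and set $w=\sum_{i\in I}w_i/\omega^i$. Then $\|w\|_1\le m/t$ and $\sum_{i\in I}\varepsilon_i/\omega^i\le m$. By (2),
$$\sum_{i\in I}\frac{|g^i_k|}{\omega^i}\le\langle w,g_k\rangle+mH^2\le\frac{2m\rho_k}t+mH^2.$$
Summing over $k$ proves the bound.

**(b)** We may assume $\omega^i_\Gamma(\tau)>0$. By (4) and Carathéodory's theorem in $\mathbb R^{m+1}$, there are $\gamma_1,\dots,\gamma_{\bar m}\in\Gamma\cap[-1,1]^m$ and probabilities $q_j$ such that
$$\Big\|\sum_jq_j\gamma_j\Big\|_\infty\le\tau,\qquad\sum_jq_j|\gamma_j^i|\ge\frac{\omega^i_\Gamma(\tau)}2.$$
Put $B=1/(64\tau\sqrt K)\le1/64$, $u_j=Bq_j\gamma_j$ and $S=\sum_ju_j$. Then $\|S\|_\infty\le1/(64\sqrt K)$. Relabel so that $b:=|u_1^i|=\max_j|u^i_j|$.

The numbers $S^i-u^i_1/2$ and $S^i-u_1^i$ differ by $b/2$. So some $\sigma\in\{\frac12,1\}$ satisfies $|S^i-\sigma u_1^i|\ge b/4$. Let $\nu_1$ and $\nu_2$ be uniform on two disjoint sets of $\bar m$ labels, carrying the vectors
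$$(\sigma u_1,0,\dots,0)\qquad\text{and}\qquad((1-\sigma)u_1,u_2,\dots,u_{\bar m}).$$
All these vectors lie in $\Gamma$. We have $p=1/(2\bar m)$, $\bar z=S/(2\bar m)$, and $|z_a^i|\ge b/(4\bar m)$ for $a=1,2$.

Take $n=32\bar m(\bar m+2)$ and $L=H-n-2$. Since $\bar m\ge3$, we have $n+2\bar m\le54\bar m^2$, and so $L\ge H/2$. The first quantity in (5) is at most $54/64$. The second is at most $e^{-H/(4\bar m)}/(16\tau^2)\le1$.

The right side of (6) is at most $2b+|S^i|\le(\bar m+2)b$, while $\alpha n|z_a^i|\ge2(\bar m+2)b$. Therefore
$$|\mathbb ER^i(K)|\ge K(\bar m+2)b\ge K\sum_j|u_j^i|\ge\frac{KB\,\omega^i_\Gamma(\tau)}2=\frac{\sqrt K}{128}\cdot\frac{\omega_\Gamma^i(\tau)}\tau.\qquad\square$$

**Proof of Corollary 1.** For weights attaining $W_0$, (1) and (2) give $\|g_k\|_\infty\le\langle w,g_k\rangle\le2W_0\rho_k$.

For the lower bound, let $0<W'<W_0$. The convex hull of $\{\gamma\in\Gamma:\|\gamma\|_\infty=1\}$ meets the cube $(-1/W',1/W')^m$, since otherwise a separating hyperplane would give $W_0\le W'$. Take the corresponding distribution with probability $\min\{1,W'\tau\}$, and the vector $0$ otherwise. This distribution is feasible in (4), so $\sum_i\omega^i_\Gamma(\tau)\ge\min\{1,W'\tau\}$.

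Letting $W'\uparrow W_0$, some $i$ has $\omega^i_\Gamma(\tau)/\tau\ge\min\{1/\tau,W_0\}/m$. Now apply Theorem 3(b). $\square$

## E. Proof of Theorem 4

**(a)** Define linear forms recursively by $f_i(\gamma)=\gamma^i+\lambda\sum_{j<i}f_j(\gamma)$. The coefficients of $f_i$ are nonnegative and sum to $(1+\lambda)^{i-1}$.

On $\Gamma_\lambda$ we have $f_i(\gamma)\ge\max\{0,\gamma^i\}$. This is clear for $i=1$. It follows by induction for larger $i$, because $\sum_{j<i}f_j\ge\max_{j<i}\gamma^j\ge0$.

Define $w$ by $\langle w,\gamma\rangle=\sum_i(1+\lambda)^{1-i}f_i(\gamma)$, so that $\|w\|_1=m$. On $\Gamma_\lambda$ we then have $f_j\le(1+\lambda)^{j-1}\langle w,\gamma\rangle$, and hence
$$|\gamma^i|\le\max\Big\{f_i,\ \lambda\sum_{j<i}f_j\Big\}\le(1+\lambda)^{i-1}\langle w,\gamma\rangle.$$
The bound follows from (1) and (2).

**(b)** Put $\delta=1/(4\sqrt K)$ and $b=\delta(1+\lambda)^{i-2}$. Define
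$$y_n=\delta(1+\lambda)^n\sum_{n<j<i}e_j\quad(0\le n\le i-3),\qquad y_{i-2}=b(e_{i-1}-\lambda e_i).$$
Every $y_n$ belongs to $\Gamma_\lambda$ and satisfies $\|y_n\|_\infty\le1/2$. For $1\le n\le i-2$,
$$y_{n-1}-y_n=\delta(1+\lambda)^{n-1}\Big(e_n-\lambda\sum_{n<j<i}e_j\Big)+\lambda b\,\mathbb 1\{n=i-2\}\,e_i\in\Gamma_\lambda.$$

*Construction.* There are four states: a starting state, a sink, and two states $+$ and $-$. Every reward is $\frac12\mathbf 1$ plus the payment described here.

- At a step $h\le i-2$ in the starting state, *stopping* pays $-y_{i-1-h}$ and leads to the sink. *Continuing* pays nothing and keeps the state.
- At step $i-1$, the starting state leads to $+$ or $-$ under either action. The probability of $+$ is $1/2$ in $\mathcal M_1$ and $1/2-\delta$ in $\mathcal M_2$.
- The states $\pm$ pay $\pm\frac12\sum_{j<i}e_j$ and lead to the sink.
- In all other cases, nothing is paid and the next state is the sink.

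*Admissibility.* The final lottery has mean $0$ in $\mathcal M_1$ and mean $-y_0$ in $\mathcal M_2$. In $\mathcal M_1$, let $\pi_*$ always continue. The gaps of stopping are then the vectors $y_n$. In $\mathcal M_2$, let $\pi_*$ always stop. The gaps of continuing are then the vectors $y_{n-1}-y_n$. So both instances are $\Gamma_\lambda$-admissible.

*Regret.* Let $F$ be the fraction of episodes in which the agent stops at the first step. In $\mathcal M_1$, all gaps are nonnegative in coordinate $i-1$. In $\mathcal M_2$, only the gap at the first step is nonzero in coordinate $i$. Thus
$$\mathbb E_1R^{i-1}(K)\ge bK\,\mathbb E_1F,\qquad\mathbb E_2R^i(K)=\lambda bK\,\mathbb E_2(1-F).$$
The KL divergence of the history under $\mathcal M_2$ from that under $\mathcal M_1$ is at most $4\delta^2K=1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. So $\mathbb E_1F+\mathbb E_2(1-F)\ge1/2$, and one of the two terms is at least $1/4$. $\square$

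## F. Proof of Lemma 1

Let $C_i=\{z\in C(\Gamma):z^i\ge\varepsilon\}$, which is convex. Suppose the convex hull of $\bigcup_iC_i$ misses the cube $(-t,t)^m$. Then some $w$ with $\|w\|_1=1$ satisfies $\langle w,z\rangle\ge t$ on this hull. Rescaling $w$ gives $W_\Gamma(\varepsilon)\le\varepsilon/t$, contrary to the hypothesis.

So there is a convex combination $y=\sum_iq_iu_i$, over at most $m$ indices, with $u_i\in C_i$ and $\|y\|_\infty\le t$. Choose $a$ with $q_a\ge1/m$. Then
$$\sum_{i\ne a}q_iu_i^a\le t-\frac\varepsilon m\le-\frac\varepsilon{2m}.$$
Hence some $b\ne a$ has $q_bu_b^a\le-\varepsilon/(2\bar m^2)$. Since $|u_b^a|\le1$, this also gives $q_b\ge\varepsilon/(2\bar m^2)$.

Set $y_1=q_bu_b$ and $y_2=y-y_1$. Both lie in $C(\Gamma)$, because $0\in C(\Gamma)$. Finally,
$$y_1^b\ge\frac{\varepsilon^2}{2\bar m^2},\qquad y_2^a\ge\frac\varepsilon{2\bar m^2}-t\ge\frac{\varepsilon^2}{4\bar m^2}.\qquad\square$$

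## G. Proof of Lemma 2

Let $Z$ be the closed convex hull of $\{(\gamma,|\gamma^i|):\gamma\in\Gamma\cap[-1,1]^m\}$. It is compact, so the minimax theorem gives
$$\inf_w\max_{(z,y)\in Z}\big[t\|w\|_1+y-\langle w,z\rangle\big]=\max\{y:(z,y)\in Z,\ \|z\|_\infty\le t\}.$$

The right side equals $\omega^i_\Gamma(t)$. Indeed, shrinking a feasible point slightly towards $0\in Z$ makes its constraint strict. The shrunken point is then a limit of finite mixtures that are feasible in (4).

The expression minimized over $w$ is continuous and at least $t\|w\|_1$, so the infimum is attained at some $w_i$. Take $\varepsilon_i=\max_Z[y-\langle w_i,z\rangle]\ge0$. $\square$

## H. Proof of Lemma 3

**Construction.** Let $H=n+L+2$. A state is a triple $(j,l,s)\in[N]\times[N]\times\{-1,1\}$, consisting of two labels and a sign. The initial state is $(1,1,1)$.

Step $h$ is *active* if $h\le n$, or if $n<h\le n+L$ and $j\ne l$. At an active step:

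- Action 1 pays $0$ and redraws $l$, from $\nu_2$ if $h\le n$ and from $\bar\nu$ otherwise.
- Action 2 pays $-v_j$ and redraws $j$, from $\nu_1$ if $h\le n$ and from $\bar\nu$ otherwise.

At an inactive step, both actions pay $0$ and keep the labels.

The reward at step $h$ is the payment, plus $\frac12\mathbf 1$, plus a *bonus* $\frac s4u_h$. Here $u_h=\bar z/\|\bar z\|_\infty$ for $h<H$, and $u_H=(v_l-v_j)/\|v_l-v_j\|_\infty$. All rewards lie in $[0,1]^m$, and they are the same in both instances.

The next sign is drawn independently of the next labels. In $\mathcal M_1$ it is uniform. In $\mathcal M_2$ it is biased so that the next bonus has the following mean $\xi$.

| Step | Action 1 | Action 2 |
|---|---|---|
| $h\le n$ | $-2\bar z$ | $0$ |
| Active, $h>n$ | $-\bar z$ | $\bar z$ |
| $h=H-1$ | $v_l-v_j$ | $v_l-v_j$ |
| Otherwise | $0$ | $0$ |

In each case $\xi$ is a multiple of $u_{h+1}$, and we give the sign mean $\pm4\|\xi\|_\infty$. This is possible because $\|\xi\|_\infty\le2B\le1/4$.

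**Admissibility.** In computing values we omit the constants $\frac12\mathbf 1$ and the bonus of the current step, since neither affects the gaps. At inactive steps the two actions are identical, so the gaps vanish.

In $\mathcal M_1$, let $\pi_*$ always take action 1. Its value is $0$. At an active step, the gap of action 2 is therefore $v_j\in\Gamma$.

In $\mathcal M_2$, let $\pi_*$ always take action 2. We show by backward induction that its value at step $h\le H-1$ is
$$U_h(j,l)=v_l-v_j-\max\{n+1-h,0\}\,z_1.$$
This holds at $h=H-1$ by the table. At earlier inactive steps, $j=l$ and both sides are zero. At an active step with $h>n$, the two action values are
$$Q(2)=-v_j+\bar z+(v_l-\bar z)=U_h,\qquad Q(1)=-\bar z+(\bar z-v_j)=U_h-v_l.$$
At a step $h\le n$, they are
$$\begin{aligned}Q(2)&=-v_j+(v_l-z_1)-(n-h)z_1=U_h,\\ Q(1)&=-(z_1+z_2)+(z_2-v_j)-(n-h)z_1=U_h-v_l.\end{aligned}$$
This completes the induction, and it shows that the gap of action 1 at an active step is $v_l\in\Gamma$. Both instances are therefore $\Gamma$-admissible.

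**Indistinguishability.** We use the two-point method (Tsybakov, 2009, Chapter 2). Whichever action is taken, an active step with $h>n$ makes the labels equal with probability at least $p$. They then stay equal. So an episode has at most $1/p$ such steps in expectation, and $j\ne l$ holds at step $H-1$ with probability at most $e^{-pL}$.

Let $P_a$ be the law of the whole history under $\mathcal M_a$. The instances differ only in the signs, and a sign with mean $x$ has KL divergence at most $x^2$ from a uniform sign. By the chain rule and (5),
$$\mathrm{KL}(P_2\,\|\,P_1)\le16K\Big(4n\|\bar z\|_\infty^2+\frac{\|\bar z\|_\infty^2}p+4B^2e^{-pL}\Big)\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

Among the $nK$ steps with $h\le n$, let $F$ be the fraction at which action 2 is taken. Put $\alpha_1=\mathbb E_1F$ and $\alpha_2=\mathbb E_2(1-F)$. Then $\alpha_1+\alpha_2\ge1/2$, so $\alpha_a\ge1/4$ for some $a$.

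**Regret.** Consider one episode of $\mathcal M_1$. Let $j_h$ be the first label at step $h$, and let $T$ be the set of active steps at which action 2 is taken. This label changes only at steps in $T$, so telescoping gives
$$\sum_{h=1}^H\Delta_h(x_h,a_h)=\sum_{h\in T}v_{j_h}=v_{j_1}-v_{j_H}+\sum_{h\in T}v_{j_{h+1}}.$$

Given the history up to and including the action at a step $h\in T$, the mean of $v_{j_{h+1}}$ is $z_1$ if $h\le n$, and $\bar z$ otherwise. There are at most $1/p$ steps of the second kind in expectation. Summing over episodes and using (1),
$$\big|\mathbb E_1R^i(K)-\alpha_1nKz_1^i\big|\le K\Big(2\max_j|v^i_j|+\frac{|\bar z^i|}p\Big).$$
The same argument, applied to the second label and action 1, gives this inequality for $\mathcal M_2$ with $\alpha_2$ and $z_2$. Choosing $a$ with $\alpha_a\ge1/4$ proves (6). $\square$
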